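# Sharp Exponents for Ratio-Based Function Approximation with SignReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional generative models lead to targets $f_1/f_2$ in which both functions are kernel integrals. For dot-product kernels with bounded second derivative, Sun et al. approximate such a ratio on $[-1,1]^d$ at the rate $n^{-1/2-3/(2d)}$. Their SignReLU network has depth seven and $O(n)$ parameters, and it divides one shallow network by another. We determine how far this exponent can be raised when $d\ge2$. For quotients of shallow networks with polynomially bounded weights and well-conditioned denominators, it cannot be raised at all. For general networks, depth $2k+1$ gives the exponent $\frac12+\frac2d-\frac1{2d^k}$, and depth $O(\log\log n)$ gives $\frac12+\frac2d$. No network of depth $n^{o(1)}$ has a larger exponent, whatever its weights. We also obtain the minimax rate, up to logarithms, for regression on ratios with unknown kernels.

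## 1 Introduction

A conditional density is a joint density divided by a marginal, and a conditional mean has the same form. When latent variables are integrated out, numerator and denominator become kernel integrals. Sun et al. [1] start from this observation in their study of diffusion models. Their basic theorem approximates such ratios at the rate $n^{-1/2-3/(2d)}$, and they give no lower bound. We ask whether this exponent comes from the targets or from the architecture.

A network of depth $\mathcal L$ is a function
$$h=\mathcal A_{\mathcal L}\circ\sigma\circ\mathcal A_{\mathcal L-1}\circ\cdots\circ\sigma\circ\mathcal A_0,\qquad 
\sigma(t)=\begin{cases}t,&t>0,\\ \alpha t/(1-t),&t\le0,\end{cases}$$
with affine maps $\mathcal A_l$ and a fixed $\alpha\in(0,1]$. As in [1], depth counts hidden layers. The *size* of $h$ is its number of nonzero weights and biases, which also bounds its width. We write $\mathcal{NN}(n,\mathcal L,B)$ for the networks with size at most $n$, depth at most $\mathcal L$, and parameters at most $B$ in absolute value. The network of [1] consists of two shallow networks and a fixed division module, so it has size $O(n)$.

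**Related work and background.** Li, Feng and Zhou [2] constructed the SignReLU product and division gates and showed that SignReLU emulates ReLU. The exponent $\frac12+\frac3{2d}$ is known to be sharp on the variation space of ReLU [3, 4]. That space is larger than the kernel class of [1], so its lower bounds do not answer our question.

The exponent $\frac12+\frac2d$ appears in the results of Mhaskar [5] and of Siegel and Xu [3] on approximation by $n$ sections of a twice differentiable kernel. There, each evaluation of the target's own kernel counts as one unit. A network with a fixed activation must pay for these evaluations. Ma and Yang [6] reach the same exponent with deep ReLU networks on the spectral Barron class of order two. Their profile is the cosine, which costs only polylogarithmically many parameters, whereas a general profile costs a power of $n$. Our Theorem 2 adapts the cosine packing argument of [6] to SignReLU, using the counting method of [7, 8].

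The idea that many lookups in one table can share their cost goes back to Uhlig [9]. Holmgren and Rothblum [10] realize it by Boolean circuits of logarithmic depth. Our shallow lower bound combines two older ideas: the Fourier localization of ridge functions used by Eldan and Shamir [11], and Nechiporuk's device of charging the same information repeatedly [12].

**Approach and scope.** For the upper bound we sample the kernel integral at each scale. Nearby samples read nearby values of the profile, so a tree of shrinking windows can serve all of them in very few layers. For the shallow lower bound we place one random profile in many directions and show that a shallow network must pay for it in each direction. All lower bounds are worst-case statements over the kernel class. They make no claim about the Gaussian kernel of a diffusion model, which is analytic.

**Contributions.** Put
$$\gamma_k=\frac12+\frac2d-\frac1{2d^k},\qquad \gamma_\infty=\frac12+\frac2d .$$
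The exponent of [1] is $\gamma_1$. We obtain the following exponents for networks of size $n$, in every $L^p$ with $2\le p\le\infty$.

| Architecture | Best exponent | For $d=2$ | Theorems |
|---|---|---|---|
| Shallow quotient, as in [1] | exactly $\gamma_1$ | $5/4$ | 3 |
| Depth 5 | in $[\gamma_2,\gamma_\infty]$ | at least $11/8$ | 1, 2 |
| Depth 7 | in $[\gamma_3,\gamma_\infty]$ | at least $23/16$ | 1, 2 |
| Depth from $C\log\log n$ to $n^{o(1)}$ | exactly $\gamma_\infty$ | $3/2$ | 1, 2 |

## 2 Analysis on "$f_1/f_2$-type" functions

Fix integers $d\ge2$ and $m\ge1$, a number $c\in(0,1]$, and $\Omega=[-1,1]^d$. Let $\mathcal S$ consist of the functions
$$f(x)=\int_\Omega\sum_{j=1}^m\phi_j(x^TA_jy)\,g(y)\,dy,$$
where
$$\|g\|_{L^1}\le1,\qquad \sup_{y\in\Omega}\|A_jy\|_1\le1,\qquad |\phi_j(0)|,\ |\phi_j'(0)|,\ \|\phi_j''\|_\infty\le1 .$$
We call the $\phi_j$ *profiles*. Every function in the class of [1] is a multiple of such a function for some $m$. The targets are
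$$\mathcal R=\{f_1/f_2:\ f_1,f_2\in\mathcal S,\ f_2\ge c\text{ on }\Omega\}.$$
Since $1\in\mathcal S$, we have $\mathcal S\subset\mathcal R$. Throughout, $C$ and the constants in $\precsim$, $\asymp$ and $O(\cdot)$ depend only on $d,m,c,\alpha$.

**Theorem 1.** *Let $2\le k\le\log n$. For every $f_1/f_2\in\mathcal R$ there is $h\in\mathcal{NN}(n,\,2k+1,\,e^{C\log^3n})$ with*
$$\Big\|\frac{f_1}{f_2}-h\Big\|_{L^\infty(\Omega)}\precsim n^{-\gamma_k}\log^5n .$$
*In particular, for large $n$ the choice $k=\lceil\log_2\log_2n\rceil$ gives the error $O(n^{-1/2-2/d}\log^5n)$.*

The theorem rests on one proposition and two lemmas. The proposition treats a single kernel integral.

**Proposition 1.** *Let $N\ge4$ and $2\le k\le2\log N$. Every $f\in\mathcal S$ is approximated uniformly within $O(N^{-\gamma_k}\sqrt{\log N})$ by a SignReLU network with depth $2k-1$, size $O(N\log^3N)$, and parameters at most $e^{C\log^3N}$.*

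The first lemma is the main construction. Put $e_0=0$ and $e_j=d^{-1}+\dots+d^{-j}$.

**Lemma 1 (sharing one table).** *Let $N,k$ be as above, let $F$ be a power of two with $F\le N\le F^d$, and set*
$$M=\lceil(N/F)^{1+e_{k-1}}\rceil .$$
*Let $\tilde a$ be the piecewise linear interpolant of a table $a:\mathbb Z\to[-1,1]$. Let $\mu$ be a signed measure on $\{\|z\|_1\le F\}$ of total variation at most one. Then $x\mapsto\int\tilde a(x\cdot z)\,d\mu(z)$ is approximated uniformly on $\Omega$ within $O(\sqrt{\log N/M})$ by a ReLU network with depth $2k-1$, size $O(k^2N)$, and parameters at most $N^C$.*

With a separate copy of the table for each sample, only $N/F$ samples would be affordable. The second lemma collects gates of a familiar kind [2, 13].

**Lemma 2 (SignReLU gates).** *Let $R\ge1$ and $0<\varepsilon<\frac12$. One hidden layer approximates each of the following within $\varepsilon$, where $C_R$ may also depend on $R$:*

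1. *$t_+$ on $\mathbb R$, by the single neuron $\varepsilon\sigma(t/\varepsilon)$;*
2. *$t_+^q$ on $[-R,R]$ for an integer $q\ge2$, with $q$ neurons and parameters at most $\exp(C_Rq(q+\log\frac1\varepsilon))$;*
3. *the product of $q$ numbers in $[-R,R]$ for $2\le q\le d$, with $O(1)$ neurons and parameters at most $\varepsilon^{-C_R}$.*

**Sketch proof of Theorem 1.** Split each profile into a polynomial of degree about $N^{1/d}$ and piecewise linear corrections of mesh $1/F$ and height $O(F^{-2})$, where $F\ge N^{1/d}$. The polynomial part of $f$ has $O(N)$ coefficients and is built from Lemma 2. Lemma 1 handles the corrections, whose errors decrease geometrically in $F$. Two further layers divide. The full proofs are in Appendix A.

## 3 Error analysis: lower bounds and excess risk

### 3.1 Problem Formulation

For a class $\mathcal F$ of approximants, define
$$E_p(\mathcal F)=\sup_{f\in\mathcal R}\ \inf_{h\in\mathcal F}\|f-h\|_{L^p(\Omega)} .$$
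Upper bounds are proved for $p=\infty$ and lower bounds for $p=2$, so both hold for all $p\in[2,\infty]$.

To describe the architecture of [1], let $\mathcal Q(n,B,\kappa)$ be the set of quotients $u/v$ such that:

- $u$ and $v$ each have one hidden layer, at most $n$ neurons, and parameters at most $B$;
- $\kappa^{-1}\le v\le\kappa$ on $\Omega$.

The division module used in [1] requires the second condition. We do not assume that $u$ and $v$ are close to $f_1$ and $f_2$.

### 3.2 Approximation Error of Deep Networks

**Theorem 2.** *For $n\ge2$ and $\mathcal L\ge1$,*
$$E_2\big(\mathcal{NN}(n,\mathcal L,\infty)\big)\succsim\big(n\mathcal L^2\log^2n\big)^{-\frac12-\frac2d}.$$

The proof compares a packing of $\mathcal S$ with the following capacity bound. Both arguments are in Appendix B.

**Proposition 2.** *For $n\ge2$, the pseudo-dimension of $\mathcal{NN}(n,\mathcal L,\infty)$ is $O(n\mathcal L^2\log n)$.*

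**Remark.** The bound in [1, Theorem 1] carries a factor $\mathcal M^{-1}$, where $\mathcal M$ is a parameter norm. Theorem 2 allows arbitrary parameters, so enlarging $\mathcal M$ cannot drive the worst-case error to zero.

### 3.3 Approximation Error of Shallow Quotients

**Theorem 3.** *For $n\ge2$ and $B,\kappa\ge1$,*
$$E_2\big(\mathcal Q(n,B,\kappa)\big)\succsim\kappa^{-7}\,\big(\log(nB\kappa)\big)^{-5-d/4}\;n^{-\frac12-\frac3{2d}} .$$
*The bound is witnessed by a target in which $f_2=1$ and $f_1$ has one positive profile and a probability density $g$.*

The matching upper bound is the rate of [1]. To check it in our normalization, note that Taylor's formula places $\mathcal S$ in a bounded subset of the ReLU variation space. By [4, Theorem 3], such functions are approximated uniformly within $O(n^{-\gamma_1})$ by $n$ ReLU neurons with bounded inner parameters and $\ell^1$-bounded coefficients. Lemma 2(1) then gives $E_\infty(\mathcal Q(n,Cn^2,C))\precsim n^{-\gamma_1}$.

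Theorem 3 loses only logarithms when $B=e^{C\log^3n}$. Hence Theorems 1 and 3 separate the two architectures under the same weight bound.

We now describe the hard target. For a sufficiently large constant $T_0=T_0(d)$, set
$$T=T_0nB\kappa,\qquad \ell=\log T,\qquad \delta=T^{-4(3d+9)}=e^{-\Lambda^2/2},\qquad J=\lceil(\kappa^4n\ell^2)^{1/d}\rceil .$$
The third relation defines $\Lambda>0$. We have $\Lambda^2\asymp\ell$ and $J\le T^3$.

The sine of the angle is a metric on lines through the origin. Let $\Theta$ be a maximal set of unit vectors whose lines are $2/J$-separated in this metric. Then $|\Theta|\asymp J^{d-1}$, and we put $D=J|\Theta|\asymp J^d$. For signs $\epsilon=(\epsilon_j)_{J<j\le2J}$ define
$$\psi(t)=\sum_{j=J+1}^{2J}\epsilon_j\cos(\Lambda^2jt),\qquad G(x)=\sum_{\omega\in\Theta}\psi(\omega\cdot x).$$
Let $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ refer to $L^2$ of the Gaussian law $N(0,\Lambda^{-2}I_d)$.

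**Proposition 3.** *The signs can be chosen so that $\|\psi\|_\infty\precsim\sqrt{J\log J}$, $\ D/4\le\|G\|_*^2\le D$, and*
$$|\langle G,U\rangle_*|\precsim\sqrt{n\ell}\,\|U\|_*+DnB^2\delta$$
*for every $U=\sum_{i=1}^{2n+2}a_i\sigma(w_i\cdot x+b_i)$ with parameters at most $B$.*

Although $G$ contains only $J$ random bits and about $J^{d-1}$ directions, a shallow network needs nearly $J^d$ neurons to correlate with it.

**Sketch proof of Theorem 3.** The target is $\frac12+\beta G$, with $\beta$ as large as the bound on the profile allows. If $u/v$ is close to it, then $u-v/2$ is close to $\beta vG$. Since $v$ is bounded above and below, this shallow network correlates with $G$, contradicting Proposition 3. The details are in Appendix B.

### 3.4 Excess Risk

Suppose that we observe $s\ge2$ independent pairs $(X_i,f(X_i)+\xi_i)$ with $f\in\mathcal R$. Here $X_i$ is uniform on $\Omega$, and $\xi_i$ is standard Gaussian and independent of $X_i$. The kernels are unknown.

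**Corollary 1.** *We have*
$$s^{-\frac{d+4}{2d+4}}\precsim\inf_{\hat f}\sup_{f\in\mathcal R}\mathbb E\|\hat f-f\|_{L^2(\Omega)}^2\precsim s^{-\frac{d+4}{2d+4}}\log^{10}s .$$
*The upper bound is attained by least squares over clipped SignReLU networks.*

*Proof.* We may assume that $s$ is large. Take the class $\mathcal{NN}(n,\mathcal L,B)$ of Theorem 1 with $k=\lceil\log_2\log_2n\rceil$. Round the parameters toward zero to multiples of $(CnB)^{-\mathcal L-4}$. As $\sigma$ is 1-Lipschitz, this changes each network by at most $n^{-2}$ on $\Omega$. Clip the outputs at $\pm3m/c$, a bound for all targets.

The resulting class $\mathcal F$ is finite. The count of architectures in Appendix B.1 gives $\log|\mathcal F|\precsim n\log^4n$. The oracle inequality for least squares [14, Lemma 4] bounds the risk by
$$C\Big(\min_{h\in\mathcal F}\|h-f\|_{L^2}^2+\frac{\log|\mathcal F|}s\Big)\precsim n^{-1-4/d}\log^{10}n+\frac{n\log^4n}s .$$
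Choose $n\asymp s^{d/(2d+4)}$.

For the lower bound, Appendix B.2 provides at least $2^{K^d/8}$ targets with pairwise squared distances of order $K^{-d-4}$. Their sample laws have pairwise Kullback–Leibler divergences $O(sK^{-d-4})$. Apply Fano's inequality [15] with $K=\lceil Cs^{1/(2d+4)}\rceil$. ∎

The same calculation with the exponent of [1] gives only $s^{-(d+3)/(2d+3)}$, up to logarithms.

## 4 Conclusion

The exponent $\frac12+\frac3{2d}$ of [1] is exact for the architecture used there. The exponent of the ratio class itself, over networks of depth $n^{o(1)}$, is $\frac12+\frac2d$. At depth seven, Theorem 1 closes all but a fraction $d^{-2}$ of the gap.

We have not determined the exact exponent at depth seven. We also leave open networks whose depth is a power of $n$, and quotients with badly conditioned denominators. If only the width $\mathcal W$ is limited, dense layers hold about $\mathcal W^2$ parameters. At fixed depth, Theorem 2 then bounds the exponent in $\mathcal W$ by $1+4/d$, and we do not know whether this is attained.

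## References

1. L. Sun, D. Shen, C. Feng, J. Li, Y. Zhao and H. Feng, *Understanding diffusion models via ratio-based function approximation with SignReLU networks*, arXiv:2601.21242.
2. J. Li, H. Feng and D.-X. Zhou, *SignReLU neural network and its approximation ability*, arXiv:2210.10264.
3. J. W. Siegel and J. Xu, *Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks*, arXiv:2101.12365.
4. J. W. Siegel, *Optimal approximation of zonoids and uniform approximation by shallow neural networks*, arXiv:2307.15285.
5. H. N. Mhaskar, *Dimension independent bounds for general shallow networks*, arXiv:1908.09880.
6. S. Ma and Y. Yang, *Minimax rates for learning spectral Barron functions by deep ReLU neural networks*, arXiv:2609.39020.
7. P. L. Bartlett, V. Maiorov and R. Meir, *Almost linear VC-dimension bounds for piecewise polynomial networks*, Neural Comput. 10 (1998).
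8. P. W. Goldberg and M. R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Mach. Learn. 18 (1995).
9. D. Uhlig, *On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements*, Math. Notes 15 (1974).
10. J. Holmgren and R. Rothblum, *Linear-size Boolean circuits for multiselection*, CCC 2024.
11. R. Eldan and O. Shamir, *The power of depth for feedforward neural networks*, COLT 2016.
12. É. I. Nechiporuk, *On a Boolean function*, Soviet Math. Dokl. 7 (1966).
13. H. N. Mhaskar, *Neural networks for optimal approximation of smooth and analytic functions*, Neural Comput. 8 (1996).
14. J. Schmidt-Hieber, *Nonparametric regression using deep neural networks with ReLU activation function*, Ann. Statist. 48 (2020).
15. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
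16. D. Haussler, *Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension*, J. Combin. Theory Ser. A 69 (1995).
17. R. Salem and A. Zygmund, *Some properties of trigonometric series whose terms have random signs*, Acta Math. 91 (1954).

## Appendix A. Analysis on "$f_1/f_2$-type" functions

### A.1 Proof of Lemma 1

Splitting $a$ into its positive and negative parts and scaling the output, we may assume that $0\le a\le1$ and that $|\mu|$ is a probability measure.

**Step 1: sampling.** Draw independently $z_1,\dots,z_M$ from $|\mu|$ and $\theta_1,\dots,\theta_M$ uniformly from $[0,1)$. Put $\epsilon_i=\frac{d\mu}{d|\mu|}(z_i)\in\{\pm1\}$ and
$$\bar f(x)=\frac1M\sum_{i=1}^M\epsilon_i\,a(\lfloor x\cdot z_i+\theta_i\rfloor).$$
Since $\mathbb E\,a(\lfloor t+\theta_i\rfloor)=\tilde a(t)$, the mean of $\bar f(x)$ is the target.

For a fixed sample and $x\in\Omega$, the vector of summands is constant on each face of an arrangement of at most $M(2F+3)$ hyperplanes. It therefore takes at most $(CMF)^d\le N^C$ values. Symmetrization, Massart's finite class lemma and Markov's inequality show that, with probability at least $3/4$,
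$$\sup_{x\in\Omega\cap\mathbb Q^d}\Big|\bar f(x)-\int\tilde a(x\cdot z)\,d\mu(z)\Big|\precsim\sqrt{\frac{\log N}M}.\tag{1}$$

**Step 2: a tree on the samples.** Put $H=N/F$, so that $1\le H\le F^{d-1}$. For $0\le j<k$, let $w_j$ be the least power of two with $w_j\ge FH^{-e_j}$, and set $w_k=1$. Since $e_j<1/(d-1)$, we have $F=w_0\ge w_1\ge\dots\ge w_k=1$. The relations $de_j=1+e_{j-1}$ and $e_{k-1}\le1$ give
$$(F/w_j)^dw_{j-1}\le2N\quad(1\le j<k),\qquad Mw_{k-1}\le4N,\qquad \sqrt M\,F\le2N.\tag{2}$$

Using only the points $z_i$, order the samples so that those in any half-open dyadic cube of side $w_j$ are consecutive, simultaneously for all $j$. Cut the list into at most $\lceil\sqrt M\rceil$ runs of length at most $\lceil\sqrt M\rceil$. The tree is defined by inclusion among the following sets:

- level $0$ has one node, the root, containing all samples;
- for $1\le j<k$, the nodes of level $j$ are the nonempty intersections of a run with a dyadic cube of side $w_j$;
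- the nodes of level $k$, the leaves, are the single samples.

Set $z_{\rm root}=0$. For any other node $u$, let $z_u$ be one of its points. If $u$ has level $j$ and parent $v$, then $\|z_u-z_v\|_1\le dw_{j-1}$.

Runs and cubes both cut the list into intervals. Thus level $j<k$ has at most $(2F/w_j+1)^d+\lceil\sqrt M\rceil$ nodes. By (2),
$$w_{j-1}\cdot\#\{\text{nodes of level }j\}\precsim N\qquad(1\le j\le k).\tag{3}$$

**Step 3: avoiding discontinuities.** The leaves already have offsets $\theta_i$. Give every other nonroot node a new independent offset $\theta_u$, uniform in $[0,1)$. Call a nonroot node *critical at $x$* if $\operatorname{dist}(x\cdot z_u+\theta_u,\mathbb Z)\le\eta$, where $\eta<1$ is chosen below.

Condition on the points $z_i$. Given distinct nonroot nodes $u_0,\dots,u_d$, choose a relation $\sum_l\lambda_lz_{u_l}=0$ with $\max_l|\lambda_l|=1$. If these nodes are all critical at some $x\in\Omega$, there are integers $|p_l|\le F+2$ such that
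$$\Big|\sum_l\lambda_l(\theta_{u_l}-p_l)\Big|\le(d+1)\eta .$$
For fixed nodes and integers, this has probability at most $2(d+1)\eta$. There are at most $(kM(2F+5))^{d+1}$ choices. With $\eta=N^{-C}$, it follows that with probability at least $3/4$, no $x\in\Omega$ has more than $d$ critical nodes. Fix an outcome for which this and (1) both hold.

**Step 4: windows.** Set $q_{\rm root}=0$. For a node $u$ of level $j\ge1$, define its address by
$$q_u=w_j\lfloor(x\cdot z_u+\theta_u)/w_j\rfloor .$$
Then $|q_u-x\cdot z_u|\le w_j$. If $v$ is the parent of $u$, the difference $b_u=q_u-q_v$ therefore lies in
$$I_j=w_j\mathbb Z\cap[-(d+2)w_{j-1},(d+2)w_{j-1}].$$
It is the unique $b\in I_j$ with $b\le\tau_u<b+w_j$, where $\tau_u=x\cdot z_u+\theta_u-q_v$.

Put $R_j=(d+2)\sum_{i=j}^{k-1}w_i$. The *window* of a node $u$ of level $j$ is
$$W_u(r)=a(q_u+r),\qquad r\in\mathbb Z,\ |r|\le R_j .$$
Since $R_{j-1}=R_j+(d+2)w_{j-1}$, it is part of the parent's window: $W_u(r)=W_v(b_u+r)$. The root's window does not depend on $x$. At leaf $i$ we have $W_i(0)=a(\lfloor x\cdot z_i+\theta_i\rfloor)$.

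**Step 5: the network.** For $W\in[0,1]$, the gate
$$\Gamma(W,t)=(W+t/\eta)_+-(t/\eta)_+$$
equals $W$ when $t\ge0$ and $0$ when $t\le-\eta$. Start from the exact values at the root. At level $j$, put $\hat\tau_u=x\cdot z_u+\theta_u-\hat q_v$ and compute
$$\hat W_u(r)=\sum_{b\in I_j}\Big[\Gamma\big(\hat W_v(b+r),\hat\tau_u-b\big)-\Gamma\big(\hat W_v(b+r),\hat\tau_u-b-w_j\big)\Big],$$
$$\hat q_u=\hat q_v+\sum_{b\in I_j}b\,\big[\Gamma(1,\hat\tau_u-b)-\Gamma(1,\hat\tau_u-b-w_j)\big].$$
The output is $M^{-1}\sum_i\epsilon_i\hat W_i(0)$.

We claim that $\hat W_u(r)\in[0,1]$ for every $x$, and argue by induction on the level. If $\hat\tau_u$ lies in no interval $(b-\eta,b)$ with $b\in w_j\mathbb Z$, the first sum is zero or one entry of $\hat W_v$. Otherwise $\hat\tau_u=b-\zeta\eta$ with $0<\zeta<1$. The sum is then $\min(W',\zeta)+(W''-\zeta)_+$, where $W',W''$ are entries of $\hat W_v$ or zero. This also lies in $[0,1]$.

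Each level uses one layer for the gates and one to store $\hat W_u(r)$ and $(\pm\hat q_u)_+$. At level $k$ the output map replaces the storing layer, so the depth is $2k-1$. All layers carry $(\pm x_l)_+$, and the gate layers also carry $(\pm\hat q_v)_+$.

A gate neuron has $O(1)$ incoming parameters and at most two outgoing ones. A node of level $j$ uses $O(|I_j|(R_j+1))=O(kw_{j-1})$ gate neurons. By (3), the size is $O(k^2N)$. All parameters are $O(F/\eta)\le N^C$.

**Step 6: the error.** If the path to leaf $i$ has no critical node, then by induction all values along it are exact. There are at most $d$ critical nodes, and each contains at most $\lceil\sqrt M\rceil$ samples. The output thus differs from $\bar f(x)$ by at most $2d/\sqrt M$. With (1), this proves the bound at rational points. The network and the target are continuous, so it holds on all of $\Omega$. ∎

### A.2 Proof of Lemma 2

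Part 1 follows from $|\sigma(t)-t_+|\le1$.

For part 2, let $\lambda>0$. We have
$$\frac1{\alpha\,q!\,\lambda^q}\sum_{j=1}^q(-1)^j\binom qj\sigma(-j\lambda t)=\frac{t_+^q}{\prod_{j=1}^q(1+j\lambda t_+)} .$$
For $t\le0$, the sum is a $q$-th difference of a linear function of $j$, so it vanishes. For $t>0$, use $\sigma(-j\lambda t)=\alpha((1+j\lambda t)^{-1}-1)$ and the partial fraction identity
$$\sum_{j=0}^q\binom qj\frac{(-1)^j}{1+ju}=\frac{q!\,u^q}{\prod_{j=1}^q(1+ju)} .$$
On $[-R,R]$ the error is at most $q^2R^{q+1}\lambda$. Take $\lambda=\varepsilon/(q^2R^{q+1})$.

Part 3 follows from part 2, the identity $t^q=t_+^q+(-1)^q(-t)_+^q$, and the polarization formula
$$t_1\cdots t_q=\frac1{2^qq!}\sum_{\epsilon\in\{\pm1\}^q}\epsilon_1\cdots\epsilon_q\Big(\sum_l\epsilon_lt_l\Big)^q .\qquad∎$$

### A.3 Proof of Proposition 1

It suffices to treat $f(x)=\int\phi(x^TAy)g(y)\,dy$ and to add $m$ networks in parallel. A scalar $t\ge-R$ passes through a layer as $\sigma(t+R)-R$, so depths can be equalized at negligible cost. Let $K$ be the least power of two with $K^d\ge N$.

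**Step 1: splitting the profile.** The function $\vartheta\mapsto\phi(2\cos\vartheta)$ has bounded first and second derivatives. Convolve it with the Jackson kernel, an even nonnegative trigonometric polynomial of degree at most $K$, with integral one and second moment $O(K^{-2})$. The result is $P(2\cos\vartheta)$ for a polynomial $P$ of degree at most $K$.

Taylor's formula gives $|\phi-P|\precsim K^{-2}$ on $[-2,2]$. Convolution preserves the two derivative bounds, and $\arccos(t/2)$ is smooth on $[-1,1]$. Hence $\rho=\phi-P$ satisfies
$$|\rho|\precsim K^{-2},\qquad|\rho''|\precsim1\qquad\text{on }[-1,1].$$

**Step 2: the corrections.** Let $\rho_F$ be the piecewise linear interpolant of $\rho$ on $F^{-1}\mathbb Z\cap[-1,1]$. Then $|\rho-\rho_F|\precsim F^{-2}$. Summing over powers of two,
$$\rho=\rho_K+\sum_{K<F\le N}(\rho_F-\rho_{F/2})+O(N^{-2}).$$
The term of mesh $1/F$ has the form $CF^{-2}\tilde a_F(Ft)$ with $|a_F|\le1$. Apply Lemma 1 to it, taking for $\mu$ the image of $g(y)\,dy$ under $y\mapsto FAy$. Since $1+e_{k-1}\le2$, the total error is at most a constant times
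$$\sqrt{\log N}\sum_{F\ge K}F^{-2}\Big(\frac FN\Big)^{(1+e_{k-1})/2}\precsim\sqrt{\log N}\;K^{-2}\Big(\frac KN\Big)^{(1+e_{k-1})/2}\precsim N^{-\gamma_k}\sqrt{\log N}.$$
The last step uses $(1-1/d)(1+e_{k-1})=1-d^{-k}$. The total size is $O(k^2N\log N)$.

Now replace each ReLU by the gate of Lemma 2(1). Each affine map has $\ell^\infty$ operator norm at most $N^C$, so the output changes by at most $N^{Ck}\varepsilon$. A choice $\varepsilon=e^{-C\log^2N}$ makes this at most $N^{-2}$.

**Step 3: the polynomial part.** The polynomial $\int P(x^TAy)g(y)\,dy$ has degree at most $K$ and is bounded by a constant on $[-2,2]^d$. Its Chebyshev expansion is therefore
$$\sum_{\mathbf j\in\{0,\dots,K\}^d}c_{\mathbf j}\prod_{l=1}^d\chi_{j_l}(x_l),\qquad \chi_j(t)=\cos\big(j\arccos(t/2)\big),\qquad|c_{\mathbf j}|\precsim1 .$$
For complex $t$ within $1/K$ of $[-1,1]$, we have $|\operatorname{Im}\arccos(t/2)|\le1/K$, so $|\chi_j(t)|\le e$. Cauchy's estimate gives $|\chi_j^{(q)}|\le e\,q!\,K^q$ on $[-1,1]$.

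Cut $[-1,1]$ into $4K$ equal intervals with left endpoints $t_i$. On each, replace $\chi_j''$ by its Taylor polynomial of degree $p=\lceil C\log N\rceil$ at $t_i$. The error is $O(p^2K^22^{-p})=O(N^{-4})$. Integrating twice from $-1$ gives
$$\chi_j(t)=\chi_j(-1)+\chi_j'(-1)(t+1)+\sum_i\sum_{q=2}^{p+2}c_{iq}(t-t_i)_+^q+O(N^{-4}).$$
Here $q!\,c_{iq}$ is the jump at $t_i$ of the $(q-2)$-th derivative of the piecewise polynomial, taken to be zero to the left of $-1$. Thus $|c_{iq}|\precsim(p+2)!\,K^{p+2}\le e^{C\log^2N}$.

Apply Lemma 2(2) with $\varepsilon=e^{-C\log^2N}$ and a larger $C$. One hidden layer then approximates all $d(K+1)$ values $\chi_j(x_l)$ within $O(N^{-4})$. Its size is $O(K^2p^2)=O(N\log^2N)$, and its parameters are at most $e^{C\log^3N}$.

A second layer stores these values. A third forms the $O(N)$ products, each within $O(N^{-4})$, by Lemma 2(3). This part has error $O(N^{-3})$ and depth $3\le2k-1$. Adding it to the network of Step 2 completes the proof. ∎

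### A.4 Proof of Theorem 1

For bounded $n$, the zero network suffices. Otherwise take $N=\lfloor n/(C\log^3n)\rfloor$, so that $k\le2\log N$. Let $u,v$ be the approximations of $f_1,f_2$ from Proposition 1. For large $n$ we have $v\ge c/2$ and $|u|,|v|\le4m$. Hence
$$|u/v-f_1/f_2|\precsim N^{-\gamma_k}\sqrt{\log N}.$$
One further layer carries $u$ and computes
$$\sigma(1-2v/c)=\alpha\Big(\frac c{2v}-1\Big),$$
which yields $1/v$ exactly. A last layer multiplies $u$ by $1/v$ within $N^{-2}$, by Lemma 2(3). The depth is $2k+1$ and the size is at most $n$. Since $\gamma_k\le3/2$, the error is $O(n^{-\gamma_k}\log^5n)$.

Finally, $k\ge\log_2\log_2n$ implies $n^{1/(2d^k)}\le\sqrt2$, which gives the last assertion. ∎

## Appendix B. Lower bounds

### B.1 Proof of Proposition 2

A neuron with no nonzero incoming parameter outputs zero and can be deleted. A nonconstant network thus has at most $n$ neurons and $n$ layers. We may assume $\mathcal L\le n$, and there are at most $e^{Cn\log n}$ architectures, each with $n$ real variables.

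We use the form of Warren's theorem given in [8]: $S\ge n$ polynomials of degree at most $Q$ in $n$ variables have at most $(8eQS/n)^n$ sign vectors in $\{-1,0,1\}^S$.

Fix an architecture, inputs $x_1,\dots,x_P$ and thresholds $t_1,\dots,t_P$. Partition the parameter space layer by layer, according to the signs of the preactivations at these inputs. On each part obtained from the layers before $l$, a preactivation in layer $l$ is a quotient $p/q$ of polynomials of degree at most $(n+1)^l$, with $q>0$. This follows by induction: $\sigma(p/q)$ equals $p/q$ if $p>0$ and $\alpha p/(q-p)$ otherwise, and the next layer combines at most $n$ such quotients.

Each refinement, including the last one by the signs of $h(x_i)-t_i$, involves at most $nP$ polynomials. If the inputs are pseudo-shattered, then
$$2^P\le e^{Cn\log n}\big(8e(n+1)^{\mathcal L+1}P\big)^{n(\mathcal L+1)} .$$
This implies $P\precsim n\mathcal L^2\log n$. ∎

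### B.2 Proof of Theorem 2

We may again assume $\mathcal L\le n$. For an integer $K\ge3$, take
$$A=I_d/d,\qquad\phi(t)=(2\pi dK)^{-2}\cos(2\pi dKt).$$
Place masses $\epsilon_\xi K^{-d}$, with $\epsilon_\xi=\pm1$, at the points $\xi/(2K)$ for $\xi\in\{1,\dots,K\}^d$. The kernel integral is
$$f_\epsilon(x)=(2\pi dK)^{-2}K^{-d}\sum_\xi\epsilon_\xi\cos(\pi\xi\cdot x).$$
Mollifying the masses gives members of $\mathcal S$ that are bounded by one and arbitrarily close to $f_\epsilon$.

The cosines are orthogonal on $\Omega$. By the Varshamov–Gilbert lemma [15], at least $2^{K^d/8}$ sign vectors have pairwise Hamming distance at least $K^d/8$. We obtain that many members of $\mathcal S$ with pairwise $L^2$ distances between $\Delta$ and $C\Delta$, where $\Delta\asymp K^{-2-d/2}$.

Suppose that each is within $\Delta/4$ of a network. Clip these networks to $[-1,1]$, which increases neither the errors nor the pseudo-dimension. The clipped networks are $\Delta/2$-separated in $L^2$, and hence $\Delta^2/8$-separated in $L^1$.

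By Haussler's theorem [16], a $[-1,1]$-valued class of pseudo-dimension $P\ge1$ has at most $(C/\varepsilon)^P$ members that are $\varepsilon$-separated in $L^1$ of a probability measure. Proposition 2 now gives
$$K^d\precsim n\mathcal L^2\log n\,\log K .$$
This fails for $K=\lceil(C'n\mathcal L^2\log^2n)^{1/d}\rceil$ with a large constant $C'$. For that $K$, the worst-case error is at least $\Delta/4$. ∎

### B.3 Proof of Proposition 3

Let $X\sim N(0,\Lambda^{-2}I_d)$ and $e_{\omega,j}(x)=\cos(\Lambda^2j\,\omega\cdot x)$.

**Step 1: near orthogonality.** We have
$$\mathbb Ee^{i\xi\cdot X}=e^{-|\xi|^2/(2\Lambda^2)}\le\delta\qquad\text{if }|\xi|\ge\Lambda^2.\tag{4}$$
The $2D$ frequencies $\pm\Lambda^2j\omega$ are $\Lambda^2$-separated. The Gram matrix of the $e_{\omega,j}$ therefore differs from $\frac12I$ by at most $\delta$ in each entry. Since $D\delta\le1/4$, its eigenvalues lie in $[\frac14,\frac34]$. Hence, for all signs and all $U$,
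$$D/4\le\|G\|_*^2\le D,\qquad\sum_{\omega,j}\langle U,e_{\omega,j}\rangle_*^2\le\|U\|_*^2.\tag{5}$$

**Step 2: each neuron sees at most one direction.** Say that $\nu(x)=\sigma(w\cdot x+b)$ is *aligned* with $\omega$ if $\operatorname{dist}(\omega,\mathbb Rw)<1/J$. By the choice of $\Theta$, a neuron is aligned with at most one $\omega\in\Theta$.

If $\nu$ is not aligned with $\omega$, the component of $\Lambda^2j\omega$ orthogonal to $w$ has length at least $\Lambda^2$. The parts of $X$ parallel and orthogonal to $w$ are independent, so (4) gives
$$|\langle\nu,e_{\omega,j}\rangle_*|\le\delta\,\mathbb E|\nu(X)|\precsim B\delta.\tag{6}$$

**Step 3: choosing the signs.** Call $\nu$ a *grid neuron* if $(w,b)\in(\delta\mathbb Z\cap[-B,B])^{d+1}$. Let $\mathcal D\subset\mathbb R^J$ consist of the vectors $(\langle\nu,e_{\omega,j}\rangle_*)_j$, over all grid neurons $\nu$ and all $\omega\in\Theta$. This set does not depend on the signs, and $|\mathcal D|\le T^C$.

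Let $\epsilon$ be uniformly random. Let $\Pi$ be an orthogonal projection of rank at most $r$, and let $Z$ be standard Gaussian in $\mathbb R^J$. Then
$$\mathbb E_\epsilon e^{|\Pi\epsilon|^2/4}=\mathbb E_Z\mathbb E_\epsilon e^{\Pi Z\cdot\epsilon/\sqrt2}\le\mathbb E_Ze^{|\Pi Z|^2/4}\le2^{r/2}.$$
Apply Markov's inequality and sum over the at most $|\mathcal D|^r$ subspaces spanned by $r$ elements of $\mathcal D$. Outside an event of probability at most $\sum_{r\ge1}(\sqrt2/10)^r<1/4$, we get
$$|\Pi\epsilon|^2\le4r\log(10|\mathcal D|)\precsim r\ell\tag{7}$$
for all $r$ and all projections onto such subspaces.

The Salem–Zygmund inequality [17] gives $\|\psi\|_\infty\le C\sqrt{J\log J}$ with probability at least $1/2$. Fix signs with both properties.

**Step 4: summing over directions.** Suppose first that $U$ uses only grid neurons, of which $n_\omega$ are aligned with $\omega$. Then $\sum_\omega n_\omega\le2n+2$. Put $c_\omega=(\langle U,e_{\omega,j}\rangle_*)_j$. Let $\Pi_\omega$ project onto the span of the $n_\omega$ vectors $(\langle\nu,e_{\omega,j}\rangle_*)_j$ of the aligned neurons.

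By (6), $|(I-\Pi_\omega)c_\omega|\precsim\sqrt J\,nB^2\delta$. Together with (7), this gives
$$|\epsilon\cdot c_\omega|\le|\Pi_\omega\epsilon|\,|c_\omega|+\sqrt J\,|(I-\Pi_\omega)c_\omega|\precsim\sqrt{n_\omega\ell}\,|c_\omega|+JnB^2\delta .$$
Now $\langle G,U\rangle_*=\sum_\omega\epsilon\cdot c_\omega$, so Cauchy–Schwarz and (5) prove the claim.

For a general $U$, round the inner parameters toward zero to the grid. As $\sigma$ is 1-Lipschitz, this changes $U$ by $O(nB\delta)$ in $\|\cdot\|_*$. The additional error is $O((\sqrt D+\sqrt{n\ell})\,nB\delta)=O(DnB^2\delta)$. ∎

### B.4 Proof of Theorem 3

**The target.** Bernstein's inequality gives $\|\psi''\|_\infty\le(2\Lambda^2J)^2\|\psi\|_\infty$. We can therefore choose
$$\beta\asymp\ell^{-5/2}J^{-d-3/2}$$
so that the profile $\phi(t)=\frac12+\beta|\Theta|\,\psi(2dt)$ satisfies $\frac14\le\phi\le\frac34$, $\phi'(0)=0$ and $\|\phi''\|_\infty\le1$.

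With $A=I_d/d$ and the uniform measure on $\{\omega/2:\omega\in\Theta\}$, the kernel integral is $f=\frac12+\beta G$. Mollifying this measure gives probability densities whose kernel integrals tend to $f$ uniformly. It therefore suffices to bound the distance from $f$ to $\mathcal Q(n,B,\kappa)$.

**The correlation.** Let $u/v\in\mathcal Q(n,B,\kappa)$ and put $U=u-v/2$. Since $\sigma(1)=1$, the output biases can be written as neurons, and Proposition 3 applies to $U$. On $\Omega$ we have
$$U=\beta v\,(G+E),\qquad E=(u/v-f)/\beta .$$
Suppose, for a contradiction, that
$$\|E\mathbf 1_\Omega\|_*\le\frac{\sqrt D}{16\kappa^2}.\tag{8}$$
Because $\mathbb P(X\notin\Omega)\le2d\delta$ and $|G|\le D$, we have $\|G\mathbf 1_\Omega\|_*^2\ge D/4-2dD^2\delta\ge D/8$. It follows that
$$\langle G,U\mathbf 1_\Omega\rangle_*\ge\beta\Big(\frac D{8\kappa}-\kappa\sqrt D\,\|E\mathbf 1_\Omega\|_*\Big)\ge\frac{\beta D}{16\kappa},\qquad\|U\mathbf 1_\Omega\|_*\le2\beta\kappa\sqrt D .$$
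Outside $\Omega$, Hölder's inequality gives
$$\|U\mathbf 1_{\Omega^c}\|_*\le(\mathbb EU(X)^4)^{1/4}(2d\delta)^{1/4}\precsim nB^2\delta^{1/4}.$$
Inserting these estimates into Proposition 3 yields
$$\frac{\beta D}\kappa\precsim\beta\kappa\sqrt{n\ell D}+DnB^2\delta^{1/4},$$
that is,
$$1\precsim\kappa^2\sqrt{\frac{n\ell}D}+\frac{\kappa nB^2\delta^{1/4}}\beta .$$
The first term is $O(\ell^{-1/2})$, because $D\asymp\kappa^4n\ell^2$. The second is $O(1/T)$, because $\kappa nB^2\le T^2$, $\beta^{-1}\precsim T^{3d+6}$ and $\delta^{1/4}=T^{-3d-9}$. None of these constants depends on $T_0$. For large $T_0$ we have a contradiction, so (8) is false.

**The error.** The density of $X$ is at most $\Lambda^d$. Hence
$$\|u/v-f\|_{L^2(\Omega)}\ge\Lambda^{-d/2}\,\frac{\beta\sqrt D}{16\kappa^2}\succsim\kappa^{-2}\,\ell^{-5/2-d/4}\,J^{-(d+3)/2}.$$
Finally, $J^{-(d+3)/2}\asymp(\kappa^4n\ell^2)^{-\gamma_1}$, with $\gamma_1\le5/4$ and $\ell\precsim\log(nB\kappa)$. This gives the stated bound. ∎
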